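\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tcrit}{\tau_{\mathrm{crit}}}

\begin{document}

\title{A Slab and a Half-Space: A Short Convergence Proof for IGO in Continuous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for IGO in Continuous Spaces}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Information-Geometric Optimization (IGO) minimizes a black-box function by moving a search distribution along a natural gradient.
Kimura and Akimoto recently analyzed its discrete-time Gaussian version, with full covariance adaptation and truncation weights, on strongly convex quadratic functions.
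They proved that the covariance matrix vanishes and that, below a critical learning rate, the mean vector tends to the optimum if the scaled covariance matrix is well conditioned in a large enough fraction of the iterations.
We give a short, self-contained proof of both statements.
It rests on one observation: no event with the same probability as the selected event has a smaller average objective value.
Comparison with a slab settles the covariance matrix, and comparison with a half-space settles the mean vector.
The argument uses no kurtosis bound, no asymptotics of quantiles, and no counting of iterations.
It also needs a weaker hypothesis: the condition number only has to be bounded along some subsequence, however sparse.

\keywords{Information-Geometric Optimization \and Evolution Strategies \and Truncation Selection \and Convergence Analysis.}
\end{abstract}

\section{Introduction}

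Evolution strategies such as CMA-ES~\cite{hansen2001} minimize a function without derivatives by sampling from a Gaussian distribution and adapting its mean and covariance to the best samples.
Information-Geometric Optimization (IGO)~\cite{ollivier2017} is a mathematical model of this adaptation.
Its analysis is delicate even on quadratic functions, because selection depends on a quantile that has no closed form and changes at every step.

Kimura and Akimoto~\cite[Corollary~1]{kimura2026} obtained a convergence theorem for this model on $f(x)=x^\top Ax$, $A\succ0$, with a fixed learning rate and a fully adapted covariance matrix.
Their theorem has two parts.
The covariance matrix $C_t$ always tends to zero.
The mean vector $m_t$ tends to the optimum if less than half of the probability mass is selected, the learning rate is below a critical value, and $\Cond(AC_t)$ is bounded on a set of iterations whose lower density exceeds a certain threshold.

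This paper makes two contributions.
The first is a simpler proof of the whole theorem, over the same range of parameters.
We never estimate the quantile.
Instead, we compare the selected event with two explicit events of the same probability, and the quantile cancels.
The second contribution comes from the same proof.
With no hypothesis on conditioning, we obtain $f(m_t)/\Cond(AC_t)\to0$ in the parameter range of the second part.
Thus the mean can fail to converge to the optimum only if $\Cond(AC_t)\to\infty$.
We do not decide whether such a failure can occur.

Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:igo} defines the algorithm.
The complete proof is in Section~\ref{sec:analysis}, where Section~\ref{sec:cov} treats the covariance matrix and Section~\ref{sec:mean} the mean vector.
Section~\ref{sec:conclusion} describes what remains open.

\section{Related Work}\label{sec:related}

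IGO is due to Ollivier et al.~\cite{ollivier2017}, who also identified the critical learning rate below which the update studied here increases the variance on a linear function.
Convergence results in continuous time appear in~\cite{akimoto2012,glasmachers2012,beyer2014}, and improvement of the quantile in discrete time is proved in~\cite{akimoto2013}.
For a finite-population strategy without covariance adaptation, Gissler~\cite{gissler2026} proves local linear convergence by comparing selection on the objective with selection on a Taylor model and summing the errors along the trajectory.
Our treatment of the mean vector has a similar outline, in a deterministic setting.

The closest work is~\cite{kimura2026}, which contains the only previous proof of the theorem that we know of.
For the covariance matrix, that proof combines an improved Chebyshev sum inequality and a fourth-moment bound on the mean absolute difference, both from~\cite{akimoto2022}, with a kurtosis estimate derived from the cumulants of Gaussian quadratic forms.
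A single comparison with a slab replaces all three.
For the mean vector, it shows that, if the mean stays away from the optimum, then at well-conditioned iterations the standardized quantile converges and the selected event approaches a half-space.
It then weighs the growth of $\Tr(AC_t)$ at these iterations against the worst possible loss at the others.
We replace the limiting argument by a one-step estimate, and the weighing by one scalar quantity whose losses are summable.

From~\cite{kimura2026} we keep the expected objective value as a potential, the standardized coordinates, and the idea that growth of the variance under half-space selection contradicts its collapse.
Three other ingredients are classical, and we prove what we need of each.
Lemma~\ref{lem:exchange} is the Neyman--Pearson argument~\cite{neyman1933}, also called the bathtub principle~\cite[Theorem~1.14]{lieb2001}.
Bounding a symmetric difference by an excess cost, as in Lemma~\ref{lem:step}, is the margin argument of statistical classification~\cite{mammen1999}.
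The convergence of an almost monotone sequence, as in Proposition~\ref{prop:mean}, is a standard device; see~\cite{robbins1971} for a stochastic form.

\section{Information-Geometric Optimization (IGO)}\label{sec:igo}

We recall the infinite-population model of~\cite{ollivier2017,kimura2026}, in which all expectations are exact.
The search distribution is $P_t=\mathcal N(m_t,C_t)$ on $\mathbb R^d$, with arbitrary $m_0$ and $C_0\succ0$, and the objective is
\begin{equation}\label{eq:f}
  f(x)=x^\top Ax,\qquad A\succ0 .
\end{equation}

\subsection{Quantile-based Truncation Weight}

Let $q\in(0,1)$.
The level sets of $f$ are Lebesgue null, so the $q$-quantile $\kappa_t^q$ of $f$ under $P_t$ satisfies $\Pr_{x\sim P_t}(f(x)\le\kappa_t^q)=q$.
The truncation weight is $q^{-1}\I\{f(x)\le\kappa_t^q\}$.
Reweighting $P_t$ by it gives the conditional distribution $P_t^\star:=P_t(\,\cdot\mid f\le\kappa_t^q)$, whose mean and covariance we denote by $m_t^\star$ and $C_t^\star$.

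\subsection{IGO in Expectation Parameterization}

The expectation parameter of a Gaussian distribution is the mean of $T(x)=(x,xx^\top)$.
In these coordinates, the IGO step with learning rate $\tau\in(0,1]$ is
\begin{equation}\label{eq:eta}
  \E_{P_{t+1}}[T]=(1-\tau)\E_{P_t}[T]+\tau\E_{P_t^\star}[T],
\end{equation}
or equivalently
\begin{equation}\label{eq:update}
  \begin{cases}
    m_{t+1}=(1-\tau)m_t+\tau m_t^\star,\\
    C_{t+1}=(1-\tau)C_t+\tau C_t^\star+\tau(1-\tau)(m_t^\star-m_t)(m_t^\star-m_t)^\top .
  \end{cases}
\end{equation}
Since $P_t^\star$ has a density, $C_t^\star\succ0$, and so $C_{t+1}\succ0$ even when $\tau=1$.

\section{Convergence Analysis of IGO in Continuous Spaces}\label{sec:analysis}

The change of variables $x\mapsto\sqrt A\,x$ commutes with selection and with~\eqref{eq:update}.
It turns $f$ into $\|x\|^2$ and $C_t$ into $\sqrt AC_t\sqrt A$, which has the same eigenvalues as $AC_t$.
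We therefore take $A=I$ in all lemmas, propositions and proofs.
Matrix norms are operator norms, and $\Cond$ is the ratio of the largest eigenvalue to the smallest.

Let $Z\sim\mathcal N(0,I)$ and $X_t:=m_t+\sqrt{C_t}Z\sim P_t$.
Define the \emph{slope} and the \emph{curvature} by
\begin{equation}
  s_t:=\|\sqrt{C_t}\,m_t\|,\qquad c_t:=\|C_t\|>0 .
\end{equation}
Choose a unit vector $e_t$ with $\sqrt{C_t}\,m_t=s_te_t$, and put $Y_t:=e_t^\top Z$.
Then
\begin{equation}\label{eq:expand}
  f(X_t)=\|m_t\|^2+2s_tY_t+Z^\top C_tZ ,
\end{equation}
and the expected objective value is $V_t:=\E[f(X_t)]=\|m_t\|^2+\Tr(C_t)$.

With $\phi$ and $\Phi$ the standard normal density and distribution function, let $\alpha_q:=\Phi^{-1}(q)$ and $\lambda_q:=\phi(\alpha_q)/q$.
The selected event and the half-space
\begin{equation}
  S_t:=\{f(X_t)\le\kappa_t^q\},\qquad H_t:=\{Y_t\le\alpha_q\}
\end{equation}
both have probability $q$.
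The component of $Z$ orthogonal to $e_t$ is independent of $Y_t$.
Integrating $y\phi(y)=-\phi'(y)$ and $(y^2-1)\phi(y)=-(y\phi(y))'$ up to $\alpha_q$ thus gives
\begin{equation}\label{eq:half}
  \E[Z\mid H_t]=-\lambda_qe_t,\qquad
  \E[ZZ^\top\mid H_t]=I-\alpha_q\lambda_q\,e_te_t^\top .
\end{equation}

Sections~\ref{sec:monotone} and~\ref{sec:cov} show that $c_t$ and $s_t$ are summable.
Section~\ref{sec:mean} deduces that $s_t^2/c_t\to0$, from which the convergence of the mean vector follows.

\subsection{Monotone Improvement}\label{sec:monotone}

The next lemma is all that we use about the shape of the selected event.

\begin{lemma}\label{lem:exchange}
If $B$ is an event of probability $q$, then $\E[(\I_{S_t}-\I_B)f(X_t)]\le0$.
\end{lemma}
\begin{proof}
Pointwise, $(\I_{S_t}-\I_B)(f(X_t)-\kappa_t^q)\le0$.
Take expectations and use $\E[\I_{S_t}-\I_B]=0$. \qed
\end{proof}

\begin{proposition}\label{prop:progress}
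Let $q\in(0,1)$ and $\tau\in(0,1]$.
There is $\delta_q>0$, depending only on $q$, such that for all $t\ge0$,
\begin{align}
  V_t-V_{t+1}&\ge\tau\delta_q\,c_t, \label{eq:slab}\\
  V_t-V_{t+1}&\ge\tau\,(2\lambda_qs_t-dc_t/q). \label{eq:slope}
\end{align}
In particular, $V_t$ is decreasing.
\end{proposition}
\begin{proof}
As $f$ is linear in $T$, \eqref{eq:eta} and Lemma~\ref{lem:exchange} give, whenever $\Pr(B)=q$,
\begin{equation}
  V_t-V_{t+1}=\tau\big(V_t-\E[f(X_t)\mid S_t]\big)\ge\tau\big(V_t-\E[f(X_t)\mid B]\big).
\end{equation}

Write $Z$ in an orthonormal eigenbasis of $C_t$, with $Z_1$ corresponding to the eigenvalue $c_t$, and let $B$ be the slab $\{|Z_1|\le h\}$ of probability $q$.
Conditioning on $B$ leaves $Z$ centered and does not affect $Z_2,\dots,Z_d$.
It lowers the mean of $Z_1^2$ by $\delta_q:=1-\E[Z_1^2\mid |Z_1|\le h]>0$.
By~\eqref{eq:expand}, $\E[f(X_t)\mid B]=V_t-\delta_qc_t$, which proves~\eqref{eq:slab}.

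For $B=H_t$, \eqref{eq:expand} and~\eqref{eq:half} give $\E[f(X_t)\mid B]\le\|m_t\|^2-2\lambda_qs_t+\Tr(C_t)/q$.
Since $\|m_t\|^2\le V_t$ and $\Tr(C_t)\le dc_t$, this proves~\eqref{eq:slope}. \qed
\end{proof}

\subsection{Convergence of the Covariance Matrix}\label{sec:cov}

\begin{proposition}\label{prop:cov}
Let $q\in(0,1)$ and $\tau\in(0,1]$.
Then $\sum_tc_t<\infty$ and $\sum_ts_t<\infty$.
In particular, $C_t\to O$.
\end{proposition}
\begin{proof}
The partial sums of $V_t-V_{t+1}$ are at most $V_0$.
Sum~\eqref{eq:slab} to get the first claim, and then~\eqref{eq:slope} to get the second. \qed
\end{proof}

\subsection{Convergence of the Mean Vector}\label{sec:mean}

From now on, let $q\in(0,1/2)$ and $0<\tau<\tcrit(q):=-\alpha_q/\lambda_q$, so that
\begin{equation}
  \beta:=-\tau\alpha_q\lambda_q-\tau^2\lambda_q^2>0 .
\end{equation}
Note that $\tcrit(q)<1$, because $-\lambda_q=\E[Y_t\mid Y_t\le\alpha_q]<\alpha_q$.
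For comparison, we record the hypothesis of Kimura and Akimoto.
It is used only in the last paragraph of this section.

\begin{assumption}[Assumption 1 of \cite{kimura2026}]\label{asm:ka}
Let $\gamma$ be the infimum of the one-step ratio $\Tr(AC_1)/\Tr(AC_0)$ over all states $(m_0,C_0)$.
For some $R<\infty$, with $\rho:=1+\beta/(2Rd)>1$,
\begin{equation}\label{eq:ka}
  \liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\I\{\Cond(AC_t)\le R\}>\frac{-\log\gamma}{\log\rho-\log\gamma}.
\end{equation}
\end{assumption}

If the selected event were exactly $H_t$, the variance in the direction of $m_t$ would be multiplied by $1+\beta$, and no variance would be multiplied by more.
The next lemma shows that the true update behaves in this way up to an error proportional to the curvature divided by the slope.

\begin{lemma}\label{lem:step}
There is $K\ge1$, depending only on $d$ and $q$, such that whenever $c_t\le s_t$, the ratio $\varepsilon_t:=c_t/s_t$ satisfies
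\begin{equation}\label{eq:step}
  s_{t+1}^2\ge(1+\beta-K\varepsilon_t)\,s_t^2,\qquad
  c_{t+1}\le(1+\beta+K\varepsilon_t)\,c_t .
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $t$.
We have $0<\varepsilon\le1$, and the constants in $\mathcal O(\cdot)$ depend only on $d$ and $q$.
Put
\[
  \Delta:=|\I_S-\I_H|,\qquad L:=1+\|Z\|^2,\qquad D:=\E[\Delta L]<\infty .
\]

We first show that $D=\mathcal O(\varepsilon)$.
By the definition of $H$, $(\I_S-\I_H)(Y-\alpha_q)=\Delta|Y-\alpha_q|$.
Insert~\eqref{eq:expand} into Lemma~\ref{lem:exchange} with $B=H$.
Constants cancel because $\E[\I_S-\I_H]=0$, and we are left with
\begin{equation}
  2s\,\E\big[\Delta|Y-\alpha_q|\big]\le\E\big[(\I_H-\I_S)Z^\top CZ\big]\le cD .
\end{equation}
Outside the boundary layer $F:=\{|Y-\alpha_q|\le\varepsilon L\}$ we have $L<|Y-\alpha_q|/\varepsilon$.
Hence
\begin{equation}
  D\le\varepsilon^{-1}\E\big[\Delta|Y-\alpha_q|\big]+\E[L\,\I_F]\le D/2+\E[L\,\I_F].
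\end{equation}
On the shell $k-1\le\|Z\|<k$, where $k\ge1$, we have $L\le2k^2$, and the Gaussian density is at most $\exp(-(k-1)^2/2)$.
The part of $F$ in this shell lies in a box with side $4k^2\varepsilon$ along $e$ and $d-1$ further sides $2k$.
Therefore
\begin{equation}
  D\le2\,\E[L\,\I_F]\le16\,\varepsilon\sum_{k\ge1}k^4(2k)^{d-1}\exp\big(-(k-1)^2/2\big)=\mathcal O(\varepsilon).
\end{equation}

Now let $\psi:=\E[Z\mid S]$ and $\Psi:=\E[ZZ^\top\mid S]$.
Then $m^\star=m+\sqrt C\psi$ and $C^\star=\sqrt C(\Psi-\psi\psi^\top)\sqrt C$, so~\eqref{eq:update} reads
\begin{equation}
  m_{t+1}=m+\tau\sqrt C\psi,\qquad C_{t+1}=\sqrt C\,G\sqrt C,
\end{equation}
where $G:=(1-\tau)I+\tau\Psi-\tau^2\psi\psi^\top$.
Since $\|Z\|\le L$ and $\|ZZ^\top\|\le L$, the moments $\psi$ and $\Psi$ are within $D/q$ of those in~\eqref{eq:half}.
Consequently,
\begin{equation}
  G=I+\beta ee^\top+\mathcal O(\varepsilon),\qquad
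  \sqrt C\,m_{t+1}=se+\tau C\psi=s\big(e+\mathcal O(\varepsilon)\big).
\end{equation}
Substituting these into $s_{t+1}^2=(\sqrt C\,m_{t+1})^\top G\,(\sqrt C\,m_{t+1})$ and $c_{t+1}\le c\,\|G\|$ gives~\eqref{eq:step}. \qed
\end{proof}

The same factor $1+\beta$ occurs in both bounds, so it cancels in their quotient.

\begin{proposition}\label{prop:mean}
Let $q\in(0,1/2)$ and $\tau\in(0,\tcrit(q))$.
Then $u_t:=s_t^2/c_t$ tends to $0$.
\end{proposition}
\begin{proof}
We claim that, at every iteration,
\begin{equation}\label{eq:almost}
  u_{t+1}\ge u_t-2Ks_t .
\end{equation}
If $c_t>s_t$, then $u_t\le s_t$ and the right-hand side is nonpositive.
Otherwise, Lemma~\ref{lem:step} and the identity $\varepsilon_tu_t=s_t$ give
\[
  u_{t+1}\ge\frac{1+\beta-K\varepsilon_t}{1+\beta+K\varepsilon_t}\,u_t\ge(1-2K\varepsilon_t)\,u_t=u_t-2Ks_t .
\]

By~\eqref{eq:almost}, the sequence $u_t+2K\sum_{i<t}s_i$ is nondecreasing.
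Since $u_t\le\|m_t\|^2\le V_0$ and $\sum_is_i<\infty$, it converges, and hence so does $u_t$.
Suppose that $\lim_tu_t>0$.
Then $s_t>0$ for large $t$, and $c_t/s_t=s_t/u_t\to0$.
As $\beta>0$, \eqref{eq:step} gives $s_{t+1}\ge s_t>0$ for all large $t$.
This contradicts $\sum_ts_t<\infty$. \qed
\end{proof}

We collect the results for general $A$.
The following statement contains Corollary~1 of~\cite{kimura2026}.

\begin{corollary}\label{cor:main}
Let $(m_t,C_t)$ be generated by~\eqref{eq:update} on the objective~\eqref{eq:f}, from any $m_0\in\mathbb R^d$ and $C_0\succ0$.
\begin{enumerate}
  \item If $q\in(0,1)$ and $\tau\in(0,1]$, then $C_t\to O$.
  \item If $q\in(0,1/2)$ and $\tau\in(0,\tcrit(q))$, then $f(m_t)/\Cond(AC_t)\to0$.
  If moreover $\liminf_{t\to\infty}\Cond(AC_t)<\infty$, then $(m_t,C_t)\to(0,O)$.
  This is the case, in particular, under Assumption~\ref{asm:ka}.
\end{enumerate}
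\end{corollary}
\begin{proof}
As before, we may take $A=I$.
The first part is in Proposition~\ref{prop:cov}.
For the second, $s_t^2\ge\lambda_{\min}(C_t)\|m_t\|^2$ and Proposition~\ref{prop:mean} give
\[
  \|m_t\|^2/\Cond(C_t)\le u_t\to0 .
\]
Along a subsequence on which $\Cond(C_t)$ is bounded, it follows that $V_t=\|m_t\|^2+\Tr(C_t)\to0$.
Since $V_t$ is decreasing, the whole sequence tends to $0$, and so does $m_t$.

It remains to see that Assumption~\ref{asm:ka} provides such a subsequence.
We have $\gamma\ge1-\tau>0$ by~\eqref{eq:update}.
Also $\gamma\le1$, because a step from $m_0=0$ satisfies $\Tr(C_1)\le V_1\le V_0=\Tr(C_0)$.
The right-hand side of~\eqref{eq:ka} is therefore nonnegative, whatever the value of $\rho>1$, and so $\Cond(C_t)\le R$ for infinitely many $t$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence theorem of Kimura and Akimoto from the optimality of the selected event among events of probability $q$.
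Comparison with a slab makes the curvature summable.
Comparison with a half-space makes the slope summable and shows that $s_t^2/c_t$ is monotone up to summable errors.

In the subcritical range, the proof leaves only one way for the mean vector to miss the optimum: the condition number of $AC_t$ must tend to infinity along the entire trajectory.
Ruling this out for $d\ge2$, or finding a trajectory that does miss the optimum, remains open.

\begin{thebibliography}{99}

\bibitem{akimoto2012}
Akimoto, Y., Auger, A., Hansen, N.:
Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $\mathcal C^2$-composite functions.
In: Parallel Problem Solving from Nature -- PPSN XII, pp. 42--51 (2012).

\bibitem{akimoto2022}
Akimoto, Y., Auger, A., Hansen, N.:
An ODE method to prove the geometric convergence of adaptive stochastic algorithms.
Stochastic Processes and their Applications \textbf{145}, 269--307 (2022).

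\bibitem{akimoto2013}
Akimoto, Y., Ollivier, Y.:
Objective improvement in information-geometric optimization.
In: Foundations of Genetic Algorithms -- FOGA XII, pp. 1--10 (2013).

\bibitem{beyer2014}
Beyer, H.G.:
Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry.
Evolutionary Computation \textbf{22}(4), 679--709 (2014).

\bibitem{gissler2026}
Gissler, A.:
Linear convergence of evolution strategies to local minima by coupling with quadratic models.
arXiv:2611.32263 (2026).

\bibitem{glasmachers2012}
Glasmachers, T.:
Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems.
In: Parallel Problem Solving from Nature -- PPSN XII, pp. 1--10 (2012).

\bibitem{hansen2001}
Hansen, N., Ostermeier, A.:
Completely derandomized self-adaptation in evolution strategies.
Evolutionary Computation \textbf{9}(2), 159--195 (2001).

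\bibitem{kimura2026}
Kimura, R., Akimoto, Y.:
Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces.
arXiv:2606.17523 (2026).

\bibitem{lieb2001}
Lieb, E.H., Loss, M.:
Analysis, 2nd edn. Graduate Studies in Mathematics, vol.~14.
American Mathematical Society (2001).

\bibitem{mammen1999}
Mammen, E., Tsybakov, A.B.:
Smooth discrimination analysis.
The Annals of Statistics \textbf{27}(6), 1808--1829 (1999).

\bibitem{neyman1933}
Neyman, J., Pearson, E.S.:
On the problem of the most efficient tests of statistical hypotheses.
Philosophical Transactions of the Royal Society of London, Series A \textbf{231}, 289--337 (1933).

\bibitem{ollivier2017}
Ollivier, Y., Arnold, L., Auger, A., Hansen, N.:
Information-geometric optimization algorithms: A unifying picture via invariance principles.
Journal of Machine Learning Research \textbf{18}(18), 1--65 (2017).

\bibitem{robbins1971}
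Robbins, H., Siegmund, D.:
A convergence theorem for non negative almost supermartingales and some applications.
In: Optimizing Methods in Statistics, pp. 233--257. Academic Press (1971).

\end{thebibliography}

\end{document}
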